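# Classifiability of Changing Populations: A Sharp Separation Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A population is to be matched with one of $k$ alternative populations on the basis of samples. Kinderman (1972) showed that independent, identically distributed observations in a Euclidean space permit this with arbitrarily small error whenever the alternatives are distinct, and with a bounded sample whenever they are uniformly separated. We remove the assumption that the distributions stay fixed. Observations arrive in batches of a fixed size, and between batches the distributions may change arbitrarily, even in response to the earlier data.

Suppose that at stage $t$ every two alternatives on $R^d$ differ by at least $\Delta_t$ in the probability of some half-space, which is unknown and may vary with $t$. For batches of size at least $d+2$, we prove that the problem is classifiable if, and only if, $\sum\Delta_t^{2d+4}=\infty$. The same condition governs finite classifiability, and the partial sums of the series give the order of the logarithm of the minimax error. We also find the exact exponent for polynomial discriminants of every degree, and for the Kolmogorov distance on the line and in the plane. When no rate of separation is prescribed, an iterated logarithm condition takes the place of the series. Among distances defined by countable classes of sets, some finite exponent suffices exactly for the Vapnik-Chervonenkis classes.

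## Introduction

In a classification problem, samples from populations $\pi_0,\pi_1,\ldots,\pi_k$ are used to decide which of $\pi_1,\ldots,\pi_k$ has the same distribution as $\pi_0$. Building on W. Hoeffding and J. Wolfowitz [11], A. Kinderman [13] asked when the error can be made as small as desired. His principal theorem (Corollary to Theorem 1.16) says that in a Euclidean space a sequential rule can achieve this exactly when no two alternatives coincide. His Theorem 1.15 adds that a bounded sample suffices if the alternatives are uniformly separated in the Kolmogorov distance.

For identically distributed observations the theory is now far advanced. M. Larsson, J. Ruf and A. Ramdas [15] characterize the hypotheses that can be tested with a fixed sample, and Ramdas [20] characterizes those admitting tests of power one. C.-F. Li and I-H. Wang [17] obtain optimal error exponents for sequential classification on finite alphabets. Ramdas [21] attains the optimal growth of evidence in the two-sample problem on general Borel spaces.

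Less is known when the distributions change. S. Shekhar and Ramdas [23, Section 5.1] give sufficient conditions for the consistency of a two-sample test under time-varying distributions. Their test must learn a separating function from the past. Sums of kernel scores, as used by A. Balsubramani and Ramdas [2], need no such learning, but they respond only to separation in a fixed kernel distance. A. de la Concha [6] studies kernel tests for many pairs of distributions. M. Aliakbarpour and S. Silwal [1] and S. Garg et al. [9] treat discrete problems with few observations from each of many sources. As Section 3.5 explains, neither a learned function nor a fixed kernel can handle the problems considered here, even when the separation is constant.

The closest work in technique concerns two fixed distributions which differ by $\epsilon$ on a union of $K$ rectangles. On the line, I. Diakonikolas, D. Kane and V. Nikishkin [8] found the sample size needed to test for such a difference to be of order $K^{4/5}\epsilon^{-6/5}+K^{1/2}\epsilon^{-2}$. In the plane, Diakonikolas, Kane and S. Liu [7] proved a lower bound of order $\min(K^{6/7}\epsilon^{-8/7},K)$. The first terms of these bounds equal $K$ at $K=\epsilon^{-6}$ and $K=\epsilon^{-8}$, so they anticipate our exponents 6 and 8 for the Kolmogorov distance. Our planar example adapts theirs.

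We allow all the distributions to change after each batch, provided that $\pi_0$ keeps agreeing with the same alternative. Both parts of Kinderman's theorem survive in this model, although none of the distributions can be estimated. The alternatives may even approach one another, and our main result, Theorem 3.1, determines exactly how fast. If their separation at stage $t$ is at least $\Delta_t$, the necessary and sufficient condition is $\sum\Delta_t^{2q}=\infty$, with the following exponents.

| Sets used to measure separation | Exponent $2q$ |
|---|---|
| half-spaces in $R^d$ | $2d+4$ |
| sets $\{f>0\}$ in $R^d$, $d\ge2$, $f$ a polynomial of degree at most $s$ | $2\binom{d+s}{s}+2$ |
| orthants (Kolmogorov distance), $d=1$ and $d=2$ | $6$ and $8$ |

For the Kolmogorov distance with $d\ge3$ we show that the exponent $2d+4$ is sufficient and the exponent $8$ is necessary, but we do not close this gap.

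Chapter I constructs the rules. Chapter II constructs the distributions that are hardest to classify. Chapter III combines the two.

# CHAPTER I

# Rules for Changing Populations

## 1.1 Introduction and Summary.

Since earlier batches say nothing about where the present distributions differ, each batch must locate the difference for itself. We let $r$ of its observations determine a set, and we use two further pairs of observations to estimate the squared difference between the probabilities of that set. In Section 1.3 we show that if two distributions are at distance $\delta$, this estimate has mean at least a constant times $\delta^{r+2}$. In Section 1.4 we form rules by adding the estimates over the stages.

## 1.2 Definitions and Notations.

Fix $k\ge2$, a batch size $m$, and a measurable space $\mathcal X$. At stage $t=1,2,\ldots$ we see a batch $X_{it}\in\mathcal X^m$ from each $\pi_i$, $0\le i\le k$. Given the earlier stages, these $(k+1)m$ observations are independent, and those from $\pi_i$ have distribution $F_{it}$. Each $F_{it}$ may be any measurable function of the earlier observations.

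A *state* consists of such a system $(F_{it})$ and an index $j\in\{1,\ldots,k\}$, the correct match, with $F_{0t}=F_{jt}$ for all $t$. A *rule* consists of a stopping stage $N$ and a terminal decision, both possibly randomized. It errs if it stops and names an index other than $j$.

**Definition 1.1.** A set $\Omega$ of states is *classifiable* if for each $\epsilon>0$ there is a rule which, at every state in $\Omega$, stops almost surely and errs with probability at most $\epsilon$. It is *finitely classifiable* if these rules can be chosen with $N$ bounded.

Our distances have the form
$$D_{\mathcal C}(P,Q)=\sup_{A\in\mathcal C}|P(A)-Q(A)|.$$
The orthants $\{x\le w\}$ of $R^d$ give the Kolmogorov distance $D$. If $\mathcal V$ is a finite-dimensional linear space of measurable functions containing the constants, the sets $\{f>0\}$, $f\in\mathcal V$, give a distance $D_{\mathcal V}$. We write $D_s$ when $\mathcal V$ consists of the polynomials of degree at most $s$ on $R^d$. Thus $D_1$ is the half-space distance, and it equals $D$ on the line.

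The supremum defining $D_{\mathcal V}(P,Q)$ may be restricted to $f$ with $P(f=0)=Q(f=0)=0$. To see this, replace $f$ by $f-c$ and let $c\downarrow0$, avoiding countably many values. By approximating such $f$, the supremum may also be restricted to functions with rational coordinates in a basis. Hence all the random distances below are measurable.

Given a distance $\delta$, the *separation* at stage $t$ is
$$\delta_t=\min_{1\le i<i'\le k}\delta(F_{it},F_{i't}).$$

**Definition 1.2.** A *profile* is a sequence $\Delta=(\Delta_t)$ of numbers in $[0,1/4]$. The set $\Omega(\Delta)$ consists of the states for which, almost surely, $\delta_t\ge\Delta_t$ for all $t$. The larger set $\Omega^*(\Delta)$ consists of the states for which, almost surely, there is a $\lambda>0$ with $\delta_t\ge\lambda\Delta_t$ for all sufficiently large $t$.

For a constant positive profile and unchanging distributions, these two sets correspond to uniformly separated alternatives and to distinct alternatives. The bound $1/4$ is a normalization.

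## 1.3 Scores Computed from a Single Batch.

**Definition 1.3.** A *score of order $q$* for $\delta$, with constant $c>0$, is a measurable function $\varphi:\mathcal X^m\times\mathcal X^m\to[-1,1]$ whose mean $\mu(P,Q)$ under $P^m\times Q^m$ satisfies
$$\mu(P,P)=0,\qquad \mu(P,Q)\ge c\,\delta(P,Q)^q\qquad\text{for all }P,Q.$$

A score remains available for larger batches, since observations can be ignored. We first consider two settings, in each of which $r$ points $z=(z_1,\ldots,z_r)$ of a space $\mathcal E$ determine a set $A(z)$.

a) $\mathcal E=R^{r+1}$, the class $\mathcal H$ consists of the sets $H_a=\{u:a\cdot u>0\}$ with $|a|=1$, and $A(z)=\{u:\det(z_1,\ldots,z_r,u)>0\}$.

b) $\mathcal E=R^r$, the class $\mathcal H$ consists of the orthants, and $A(z)=\{u:u_i\le z_{ii}\text{ for all }i\}$, where $z_{ii}$ is the $i$th coordinate of $z_i$.

On the line, the quantity in the next lemma is the Cramér-von Mises functional, whose unbiased estimation goes back to E. Lehmann [16]. The argument in case a) is a continuous version of a count of the vertices near a point in a hyperplane arrangement, due to B. Chazelle and E. Welzl [4].

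**Lemma 1.1.** In either setting, let $P$ and $Q$ be absolutely continuous distributions on $\mathcal E$, and let $Z_1,\ldots,Z_r$ be independent with distribution $M=(P+Q)/2$. Then
$$E\big[P(A(Z))-Q(A(Z))\big]^2\ \ge\ c_r\,D_{\mathcal H}(P,Q)^{r+2},\qquad c_r=\tfrac14(4r)^{-r}.$$

**Proof:** Fix $H\in\mathcal H$ with $\gamma=|P(H)-Q(H)|>0$, and put $\eta=\gamma/(4r)$. Let $G$ be the Borel set of all $z$ such that $A(z)$ or its complement differs from $H$ by a set of $M$-measure at most $r\eta$. For $z\in G$,
$$|P(A(z))-Q(A(z))|\ge\gamma-2r\eta=\gamma/2.$$
It is therefore enough to prove $M^r(G)\ge\eta^r$.

In case b), let $w$ be the vertex of $H$, and let $M_i$ be the $i$th marginal distribution function of $M$. The variables $M_i(Z_{ii})$ are independent and uniform. With probability at least $\eta^r$, each is within $\eta$ of the corresponding $M_i(w_i)$, and then $Z\in G$.

In case a), we prove the following statement by descending induction on $i$.

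*If $z_1,\ldots,z_i$ are linearly independent, and a unit vector $a$ orthogonal to them satisfies $M(H_a\triangle H)\le i\eta$, then the section of $G$ at $(z_1,\ldots,z_i)$ has $M^{r-i}$-measure at least $\eta^{r-i}$.*

For $i=r$ this holds because $A(z)$ is $H_a$ or $H_{-a}$. For $i<r$, choose a unit vector $b$ orthogonal to $a,z_1,\ldots,z_i$, and put $a(\theta)=a\cos\theta+b\sin\theta$. If $a\cdot u\ne0$, then $a(\theta)\cdot u$ vanishes at exactly one $\theta=\theta(u)$ in $(0,\pi)$. Hyperplanes are $M$-null, so $\theta(u)$ has a continuous distribution under $M$. Choose $\theta_0$ so that the wedge $J=\{u:\theta(u)\le\theta_0\}$ has measure $\eta$.

For $\theta\le\theta_0$, the set $H_a\triangle H_{a(\theta)}$ lies in $J$ up to a null set. Hence, for almost every $z_{i+1}\in J$, the hypothesis for $i+1$ holds with the vector $a(\theta(z_{i+1}))$. Fubini's theorem completes the induction, and the case $i=0$ is the required bound. □

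An infinitesimal perturbation removes the assumption of absolute continuity.

**Lemma 1.2.** Let $\delta=D_{\mathcal V}$ with $\dim\mathcal V=r+1\ge2$, on any measurable space, or let $\delta=D$ on $R^r$. If $m\ge r+2$, then $\delta$ has a score of order $r+2$ with constant $c_r$.

**Proof:** For $D_{\mathcal V}$ use setting a), and let the coordinates of $\xi:\mathcal X\to\mathcal E$ form a basis of $\mathcal V$. For $D$ use setting b), and let $\xi$ be the identity. Given batches $x,y$ and $\tau>0$, put
$$u_l=\xi(x_l)+\tau g_l,\qquad v_l=\xi(y_l)+\tau g_l',$$
where the $g_l,g'_l$ are independent standard normal vectors. For each $l\le r$, let $z_l$ be $u_l$ or $v_l$ according to an independent fair coin. Define
$$\varphi_\tau=\prod_{l=r+1}^{r+2}\big[1_{A(z)}(u_l)-1_{A(z)}(v_l)\big].\tag{1.1}$$
When everything except $\tau$ is fixed, the indicators are determined by the signs of finitely many polynomials in $\tau$. Thus $\varphi_\tau$ has a limit as $\tau\downarrow0$. Let $\varphi(x,y)$ be the mean of this limit over the normal vectors and the coins.

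Let $P_\tau$ be the distribution of $\xi(X)+\tau g$ when $X$ has distribution $P$. It is absolutely continuous. Given $z$, the two factors in (1.1) are independent and have the same mean. By bounded convergence,
$$\mu(P,Q)=\lim_{\tau\downarrow0}E\big[P_\tau(A(Z))-Q_\tau(A(Z))\big]^2,$$
where the $Z_l$ have distribution $(P_\tau+Q_\tau)/2$. This vanishes if $P=Q$. By Lemma 1.1, it remains to check that
$$\liminf_{\tau\downarrow0}D_{\mathcal H}(P_\tau,Q_\tau)\ge\delta(P,Q).$$
In case a), if $f=a\cdot\xi$ and $P(f=0)=Q(f=0)=0$, then $P_\tau(H_a)\to P(f>0)$ and $Q_\tau(H_a)\to Q(f>0)$. Such $f$ determine $D_{\mathcal V}$. In case b), the distribution functions converge at the common continuity points of those of $P$ and $Q$, and these points determine $D$. □

For general classes we use the sample compression theorem of S. Moran and A. Yehudayoff [19], in the form given by their proof. Let $\mathcal C$ have finite Vapnik-Chervonenkis (VC) dimension, and fix any method of choosing a member of $\mathcal C$ consistent with a labelled sample, when one exists. There are integers $g,h$ with the following property. If a finite set $S$ is labelled by $C\in\mathcal C$, then it has at most $h$ subsets, each of size at most $g$, such that the majority vote of the members chosen for these subsets agrees with $C$ on $S$.

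**Lemma 1.3.** If $\mathcal C$ is a countable class of measurable sets with finite VC dimension, then for some $m$ and $q$ the distance $D_{\mathcal C}$ has a score of order $q$.

**Proof:** Enumerate $\mathcal C$, always choose the first consistent member (or the empty set if there is none), and let $r=gh$. The finitely many ways of labelling $r$ points and forming subsets from them give sets $A_b(z)$, $b=1,\ldots,B$, with jointly measurable indicators.

We use the counting argument of N. Littlestone and M. Warmuth [18]. Fix $C\in\mathcal C$ with $\gamma=|P(C)-Q(C)|>0$. Put $\eta=\gamma/4$, $M=(P+Q)/2$, and $e_b=M(A_b(Z)\triangle C)$, where $Z$ has distribution $M^r$. In every sample of size $n>r$, some $A_b$ formed from $r$ of the observations agrees with $C$ on all the others. Therefore
$$1\le n^r\sum_bE(1-e_b)^{n-r}\le n^r\Big[\sum_b\Pr(e_b\le\eta)+Be^{-\eta(n-r)}\Big].$$
Take $n=r+\lceil K/\eta^2\rceil$, so that $\eta(n-r)\ge[K(n-r)]^{1/2}$. If $K=K(r,B)$ is large, then $n^rBe^{-\eta(n-r)}\le1/2$. Hence $\sum_b\Pr(e_b\le\eta)\ge c'\gamma^{2r}$, with $c'=c'(r,B)>0$.

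Now form (1.1) from the unperturbed observations, with $A_b$ in place of $A$, and average over $b$ and the coins. The mean is zero if $P=Q$, and is at least $c'\gamma^{2r+2}/(4B)$ in general. Take the supremum over $C$. □

## 1.4 A Finite Rule and a Sequential Rule.

Let $\varphi$ be a score of order $q$ with constant $c$. For fixed weights $w_t\in[0,1]$, put
$$T_{in}=\sum_{t\le n}w_t\,\varphi(X_{0t},X_{it}),\qquad W_n=\sum_{t\le n}w_t^2.$$

The *finite rule* takes $n$ stages and names an index $i\ge1$ minimizing $T_{in}$.

The *sequential rule* follows the elimination scheme of [13, Section 2.3], which rests on the tests of power one of H. Robbins [22]. Its boundary is of the kind introduced by D. Darling and Robbins [5]. Given $\epsilon\in(0,1)$, let $\ell=\ell(n)$ be the least positive integer with $W_n\le2^\ell$, and set
$$b_n=\big[2^{\ell+1}\log\big(\ell(\ell+1)/\epsilon\big)\big]^{1/2}.$$
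Eliminate $\pi_i$ as soon as $T_{in}\ge b_n$. Stop when at most one alternative remains and name it, naming $\pi_1$ if none remains.

**Theorem 1.1.**

a) If $w_t=\Delta_t^q$, the finite rule errs with probability at most $k\exp(-c^2W_n/8)$ at every state in $\Omega(\Delta)$.

b) The sequential rule errs with probability at most $\epsilon$ at every state. If $W_n\to\infty$, it stops almost surely on the event
$$\limsup_{n\to\infty}\frac{\sum_{t\le n}w_t\delta_t^q}{(W_n\log\log W_n)^{1/2}}\ \ge\ \frac6c.\tag{1.2}$$

**Proof:** The process $M_{in}=T_{in}-\sum_{t\le n}w_t\mu(F_{0t},F_{it})$ is a martingale. Given the past, its $t$th increment lies in an interval of length $2w_t$. The maximal form of Hoeffding's inequality [10] gives, for either sign and all $x,u>0$,
$$\Pr(\pm M_{in}\ge x\text{ for some }n\text{ with }W_n\le u)\le e^{-x^2/(2u)}.\tag{1.3}$$
If $j$ is the correct match, then
$$T_{jn}=M_{jn},\qquad T_{in}\ge M_{in}+c\sum_{t\le n}w_t\delta_t^q\quad(i\ne j).\tag{1.4}$$

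a) By (1.4), an error requires $M_{jn}\ge cW_n/2$, or $M_{in}\le-cW_n/2$ for some $i\ne j$. Apply (1.3) to these $k$ events. The bound is trivial if $W_n=0$.

b) An error requires the elimination of $\pi_j$. By (1.3) with $u=2^\ell$, this has probability at most $\sum_\ell\epsilon/(\ell(\ell+1))=\epsilon$.

Suppose $W_n\to\infty$. The same bounds for $-M_{in}$ and the Borel-Cantelli lemma show that, almost surely, $M_{in}>-b_n$ for all $i$ and all large $n$. Also $b_n^2\le(8+o(1))W_n\log\log W_n$. Since $6>2\sqrt8$, (1.2) and (1.4) imply that $T_{in}\ge b_n$ infinitely often for every $i\ne j$. Hence the rule stops. □

# CHAPTER II

# Populations Which Are Hard to Classify

## 2.1 Introduction and Summary.

In Section 2.2 we construct random pairs of distributions which are always far apart, but whose difference leaves almost no trace in $q-1$ observations. In Section 2.3 such a pair is given weight of order $\Delta$ in a mixture. A batch then contains $q$ observations from the pair with probability $O(\Delta^q)$. Independent decoys prevent this rare event from being recognized, which reduces the information in the batch to $O(\Delta^{2q})$.

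We write $\|\cdot\|$ for the $L^1$ norm of a signed measure and $\rho$ for the affinity $\int(dL\,dL')^{1/2}$. We put $\chi^2(L',L)=\int(dL'/dL-1)^2dL$. The mean of a random measure is denoted by $E$.

## 2.2 Hidden Pairs.

**Definition 2.1.** A distance $\delta$ has *hidden pairs of order $p$* if for every $\eta>0$ there is a random pair of distributions $(C^+,C^-)$ such that $\delta(C^+,C^-)\ge1/2$ always and, with $C=(C^++C^-)/2$,
$$\big\|E[C^{\sigma_1}\times\cdots\times C^{\sigma_p}]-E[C^p]\big\|\le\eta\qquad\text{for all }\sigma\in\{+,-\}^p.\tag{2.1}$$

Taking marginals gives the same bound for fewer than $p$ factors. Since $E[C^p]$ is the average of the $2^p$ measures $E[C^{\sigma_1}\times\cdots\times C^{\sigma_p}]$, it is enough for (2.1) that all of them lie within $\eta/2$ of one measure.

The next construction places $C^+$ and $C^-$ on opposite sides of a random surface. As in the Hunt-Stein theorem, the prior is almost invariant under a group, here one of shifts and changes of scale. The position of the surface absorbs $r$ observations, and the scale absorbs one more.

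**Lemma 2.1.** Suppose $d\ge2$ or $s=1$, and let $r=\binom{d+s}{s}-1$. Then $D_s$ on $R^d$ has hidden pairs of order $r+1$.

**Proof:** Write $x=(z,y)$ with $z\in R^{d-1}$, where $z$ is absent if $d=1$. Let $g(z)=z_1^s$ if $s\ge2$, and $g=0$ if $s=1$. A polynomial vanishing on the surface $y=g(z)$ is divisible by $y-g(z)$, which has degree $s$. The restrictions to this surface of the polynomials of degree at most $s$ therefore form a space of dimension $r$. Choose $h=(h_1,\ldots,h_r)$, each of degree at most $s$, so that the coordinates of $\psi(z)=h(z,g(z))$ are linearly independent.

Let $R>1$. Draw $\beta$ uniformly from $[0,R^2]^r$. Independently draw $\gamma$ from the density $1/(2|\gamma|\log R)$ on $1\le|\gamma|\le R$. Given $(\beta,\gamma)$, let $C^\pm$ be the distribution of
$$\big(Z,\ g(Z)+\tau[\beta\cdot\psi(Z)\pm\gamma U]\big),$$
where $Z$ and $U$ are independent and uniform on $[0,1]^{d-1}$ and $[1,2]$. The constant $\tau=\tau(R)>0$ is chosen as follows.

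The polynomial $f(x)=y-g(z)-\tau\beta\cdot h(x)$ has degree at most $s$. At the point displayed above, $f/\tau=\pm\gamma U+O(\tau)$, uniformly in $Z,U,\beta,\gamma$ for fixed $R$. Since $|\gamma U|\ge1$, we may take $\tau$ so small that $f$ always has the sign of $\pm\gamma$. Then $D_s(C^+,C^-)=1$.

Now take $r+1$ observations with signs $\sigma_i$. They are a fixed function of $Z_1,\ldots,Z_{r+1}$ and the vector
$$Y=\Psi\beta+\gamma u,$$
where $\Psi$ has rows $\psi(Z_i)$ and $u_i=\sigma_iU_i$. By linear independence, each $r\times r$ minor of $\Psi$ is a nonzero polynomial in the $Z_i$. Thus $\Psi$ has rank $r$ almost surely.

Let $\nu$ be the normalized vector of cofactors of $\Psi$, which is orthogonal to its range. Write $u=\Psi b+a\nu$. Then $a=\nu\cdot u\ne0$ almost surely, and
$$Y=\Psi(\beta+\gamma b)+a\gamma\,\nu.$$
Condition on the $Z_i$ and $U_i$. This fixes $a$ and $b$, which do not depend on $R$. The distributions of $(\beta+\gamma b,a\gamma)$ and $(\beta,a\gamma)$ differ in norm by at most $2\sum_l|b_l|/R$. Those of $(\beta,a\gamma)$ and $(\beta,\gamma)$ differ by at most $2\big|\log|a|\big|/\log R$, because $\gamma$ is symmetric and $\log|\gamma|$ is uniform on $[0,\log R]$.

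By bounded convergence, the joint distribution of the $Z_i$ and $Y$ differs by $o(1)$, as $R\to\infty$, from that of the $Z_i$ and $\Psi\beta+\gamma\nu$. The latter does not depend on $\sigma$. □

The following example is a version of the construction of [7], in which two distributions occupy alternate sides of a tilted square. Explicit random shifts replace the Ramsey argument used there.

**Lemma 2.2.** If $d\ge2$, the Kolmogorov distance on $R^d$ has hidden pairs of order 3.

**Proof:** We may take $d=2$, setting any further coordinates equal to zero. Draw a fair sign $\kappa$, and independently draw $\beta$ uniformly from $[0,e^{2R}]^2$. Given these, let $C^\pm$ be the distribution of
$$\big(\beta_1+aTe^{RU},\ \ \beta_2\pm\kappa aT'e^{R(1-U)}\big).$$
Here $a$ is a fair sign, $U$ is uniform on $[0,1]$, $T$ and $T'$ are uniform on $[1,2]$, and all four are independent. The orthant with vertex $\beta$ has probability $1/2$ under one of $C^\pm$ and probability $0$ under the other.

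Take three observations with signs $\sigma_l$, and put $b_l=\sigma_l\kappa a_l$. Condition on the $U_l,a_l,b_l$. The first coordinates are then independent of the second coordinates. Let $i,i',i''$ index the least, the greatest and the middle $U_l$. The first coordinates can be written as
$$\tilde\beta_1\quad(l=i),\qquad\tilde\beta_1+a_l\tilde T_le^{RU_l}\quad(l\ne i),$$
where
$$\tilde\beta_1=\beta_1+a_iT_ie^{RU_i},\qquad\tilde T_l=T_l-a_la_iT_ie^{-R(U_l-U_i)}.$$
Given $T_i$, these are translates of independent uniform variables, by fractions of their ranges which tend to zero as $R\to\infty$. Replacing $a_i$ by $0$ in the first coordinates therefore changes their distribution by $o(1)$ in norm. The same holds for $b_{i'}$ in the second coordinates.

After both replacements, only the signs $a_{i'},a_{i''},b_i,b_{i''}$ enter. Given the $U_l$, they are independent and fair for every $\sigma$, being in one-to-one correspondence with $(a_1,a_2,a_3,\kappa)$. Bounded convergence gives (2.1). □

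**Lemma 2.3.** If $\mathcal C$ has infinite VC dimension, then $D_{\mathcal C}$ has hidden pairs of every order.

**Proof:** Divide a shattered set of $2J$ points at random into equal halves, and let $C^\pm$ be uniform on the halves. Their distance is 1. For any $p$ signs, the observations contain a repetition with probability at most $p^2/J$. Given no repetition, they are uniform over the $p$-tuples of distinct points. Let $J\to\infty$. □

## 2.3 Bounds on the Probability of Error.

If $L'$ and $L''$ are absolutely continuous with respect to $L$, then
$$\rho(L',L'')\ge1-\chi^2(L',L)-\chi^2(L'',L).\tag{2.2}$$
This follows by integrating $(\sqrt x-\sqrt y)^2\le2(x-1)^2+2(y-1)^2$, with $x$ and $y$ the two densities.

Concealing light informative components among heavy common ones is a familiar device in lower bounds for discrete two-sample testing; see [3], [8]. The next lemma applies it to arbitrary hidden pairs.

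**Lemma 2.4.** Let $\delta=D_{\mathcal C}$ have hidden pairs of order $q-1$, and let $p\ge1$. There is a constant $K=K(p,q)$ with the following property. For each $\Delta\in[0,1/4]$ there is a random pair $(P^+,P^-)$, with $\delta(P^+,P^-)\ge\Delta$ always, such that the measures
$$L_\sigma=E[P^{\sigma_1}\times\cdots\times P^{\sigma_p}],\qquad L=E\big[(\tfrac12P^++\tfrac12P^-)^p\big]$$
satisfy, for all $\sigma,\sigma'\in\{+,-\}^p$,
$$\chi^2(L_\sigma,L)\le K\Delta^{2q},\qquad\rho(L_\sigma,L_{\sigma'})\ge\exp(-K\Delta^{2q}).$$

**Proof:** Put $\alpha=2\Delta$. Take independent copies $(C_l^+,C_l^-)$, $l=0,\ldots,p$, of a pair satisfying (2.1) for $q-1$ factors. Let $C_l$ be their midpoints, and define
$$B=\frac1p\sum_{l=1}^pC_l,\qquad P^\pm=(1-\alpha)B+\alpha C_0^\pm.$$
Then $\delta(P^+,P^-)=\alpha\,\delta(C_0^+,C_0^-)\ge\Delta$. If $\alpha=0$ there is nothing more to prove. Otherwise choose $\eta=\alpha^{2q}$ in (2.1).

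For $S\subset\{1,\ldots,p\}$, let $G_{S,\sigma}$ be the mean of the product measure with factors $C_0^{\sigma_i}$ for $i\in S$ and $B$ for $i\notin S$. Define $G_S$ in the same way, with $C_0$ in place of each $C_0^{\sigma_i}$. Then
$$L_\sigma-L=\sum_S\alpha^{|S|}(1-\alpha)^{p-|S|}\,(G_{S,\sigma}-G_S).\tag{2.3}$$

The measure $G_S$ is an average of measures $E[C_{l_1}\times\cdots\times C_{l_p}]$. Each involves at most $p$ different indices, which can be relabelled to lie in $\{1,\ldots,p\}$ without changing the mean. Hence $G_S\le p^pE[B^p]$. Also $G_{S,\sigma}\le2^pG_S$, and $L\ge2^{-p}E[B^p]$ because $\alpha\le1/2$. Thus $G_{S,\sigma}-G_S$ has a density $f_S$ with respect to $L$ satisfying
$$|f_S|\le A=(4p)^p.$$

If $|S|<q$, then (2.1) and the independence of $B$ and $(C_0^+,C_0^-)$ give $\int|f_S|\,dL\le\eta$, whence $\int f_S^2\,dL\le A\eta$. The sets with $|S|\ge q$ have total weight at most $2^p\alpha^q$ in (2.3). By Minkowski's inequality,
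$$\chi^2(L_\sigma,L)^{1/2}\le(A^{1/2}+2^pA)\,\alpha^q.$$
This proves the first assertion.

Every $L_\sigma$ dominates $2^{-p}E[B^p]$, so $\rho(L_\sigma,L_{\sigma'})\ge2^{-p}$. Since $\max(1-x,2^{-p})\ge e^{-2px}$ for $x\ge0$, the second assertion follows from (2.2) after enlarging $K$. □

**Remark.** In Lemmas 2.1 and 2.2, the first coordinate has no atoms under $C^\pm$, and hence none under $P^\pm$. Such a distribution is at distance at least $1/2$ from every point mass, in $D$ and in $D_s$. When $k>2$, we let $F_{3t},\ldots,F_{kt}$ be fixed point masses with different first coordinates. They supply no information, and every distance between alternatives that involves one of them is at least $1/2$. In the Euclidean constructions below it is therefore enough to specify $\pi_0,\pi_1,\pi_2$.

We finish with the classical mixture argument; compare S. Kakutani [12] and C. Kraft [14].

**Lemma 2.5.** Suppose two random states, with correct matches 1 and 2, belong to $\Omega$ almost surely. Let $\Lambda_1,\Lambda_2$ be the resulting distributions of the observations. Suppose their restrictions to the first $n$ stages have affinity at least $\rho$. Then the supremum over $\Omega$ of the error probability of any rule with $N\le n$ is at least
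$$\tfrac12\big[1-(1-\rho^2)^{1/2}\big]\ \ge\ \rho^2/4.$$
If the same $\rho$ serves for every $n$, the bound holds for every rule which stops almost surely throughout $\Omega$.

**Proof:** Let $A_n$ be the event that the rule stops by stage $n$ and names $\pi_1$. The standard bound on total variation in terms of affinity gives $\Lambda_1(A_n)-\Lambda_2(A_n)\le(1-\rho^2)^{1/2}$. If $N\le n$, the left side is one minus the sum of the two average error probabilities. For the last assertion, let $n\to\infty$. □

# CHAPTER III

# Conditions for Classifiability

## 3.1 Introduction and Summary.

The preceding chapters provide both a score of order $q$ and hidden pairs of order $q-1$ in the following cases, which we call the *exact cases*.

i) $\delta=D_s$ on $R^d$, where $d\ge2$ or $s=1$, and $q=\binom{d+s}{s}+1$. In particular, $q=d+2$ for half-spaces.

ii) $\delta=D$ on $R^d$, where $d\le2$, and $q=d+2$.

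The scores come from Lemma 1.2 and require $m\ge q$. The hidden pairs come from Lemmas 2.1 and 2.2; recall that $D=D_1$ on the line. Section 3.2 gives the main theorem. Section 3.3 dispenses with the profile, and Section 3.4 considers small batches and other distances.

## 3.2 The Main Theorem.

**Theorem 3.1.** In any exact case, let $k\ge2$ and $m\ge q$. For every profile $\Delta$, the following are equivalent.

a) $\sum_t\Delta_t^{2q}=\infty$.

b) $\Omega(\Delta)$ is finitely classifiable.

c) $\Omega^*(\Delta)$ is classifiable.

d) $\Omega(\Delta)$ is classifiable.

Moreover, let $\epsilon_n$ be the minimax error probability over $\Omega(\Delta)$ for rules using at most $n$ stages. There are positive constants $K_1,K_2$, depending only on $m$ and $q$, such that
$$\frac14\exp\Big(-K_1\sum_{t\le n}\Delta_t^{2q}\Big)\ \le\ \epsilon_n\ \le\ k\exp\Big(-K_2\sum_{t\le n}\Delta_t^{2q}\Big).\tag{3.1}$$

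**Proof:** Put $w_t=\Delta_t^q$, so that $W_n=\sum_{t\le n}\Delta_t^{2q}$. Theorem 1.1 a) gives the upper bound in (3.1), and hence a) implies b).

At a state in $\Omega^*(\Delta)$ we have, almost surely, $\sum_{t\le n}w_t\delta_t^q\ge\lambda^qW_n-O(1)$ for some $\lambda>0$. Under a), the upper limit in (1.2) is then infinite. By Theorem 1.1 b), a) implies c). Each of b) and c) implies d).

For the remaining assertions, apply Lemma 2.4 with $p=3m$ and separation $\Delta_t$, independently for each $t$. Put $F_{1t}=P_t^+$ and $F_{2t}=P_t^-$. Taking $F_{0t}=P_t^+$ for all $t$, or $F_{0t}=P_t^-$ for all $t$, gives two random states in $\Omega(\Delta)$, with correct matches 1 and 2.

The corresponding distributions of the observations are products over the stages. Their $t$th factors have the form $L_\sigma$ and $L_{\sigma'}$. Affinity is multiplicative, so on the first $n$ stages it is at least $\exp(-KW_n)$. Lemma 2.5 gives the lower bound in (3.1), with $K_1=2K$.

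If a) fails, the same lemma shows that every rule which stops almost surely on $\Omega(\Delta)$ has maximal error at least $\frac14\exp(-2K\sum_t\Delta_t^{2q})>0$. Thus d) implies a). □

**Remarks.** The states used for the lower bound do not depend on the past observations. The criterion is therefore the same whether or not the distributions may react to the data.

For half-spaces and $\Delta_t=t^{-a}/4$, $a\ge0$, classification is possible exactly when $a\le1/(2d+4)$. For a constant separation $\Delta$, fixed $k$ and $m$, and $\epsilon\le1/8$, the number of stages required is of exact order $\Delta^{-(2d+4)}\log(1/\epsilon)$. Enlarging the fixed batch size does not change these exponents.

The two halves of the proof use only the score and the hidden pairs, respectively. They therefore also give the following.

**Corollary.** Let $\delta=D$ on $R^d$, for any $d$, and let $m\ge d+2$. Then $\sum\Delta_t^{2d+4}=\infty$ implies b), c) and d). If $d\ge2$, each of these implies $\sum\Delta_t^8=\infty$. On any measurable space, if $\delta=D_{\mathcal V}$, $v=\dim\mathcal V\ge2$ and $m\ge v+1$, then $\sum\Delta_t^{2v+2}=\infty$ implies b), c) and d).

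Kinderman's sufficient conditions in Euclidean space are the special case of a constant profile and unchanging distributions, with the observations grouped $d+2$ at a time. Statement c) then covers all distinct alternatives, and statement b) covers uniformly separated ones.

## 3.3 Classification Without a Profile.

With $w_t=1$, the sequential rule needs no information about the separation. For $a>0$, let $\Omega_a$ be the set of states for which, almost surely,
$$\limsup_{n\to\infty}\ (n\log\log n)^{-1/2}\sum_{t\le n}\delta_t^q\ \ge\ a.$$
The alternatives may now coincide at most of the stages. The next theorem shows that the normalization cannot be improved.

**Theorem 3.2.** In any exact case with $m\ge q$, there are constants $0<a_0<a_1<\infty$ such that $\Omega_a$ is classifiable for $a\ge a_1$ and is not classifiable for $a\le a_0$.

**Proof:** Theorem 1.1 b), with $w_t=1$, gives the first assertion with $a_1=6/c$.

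For the second, take $K$ from Lemma 2.4 with $p=3m$, enlarged so that $K\ge4^{2q}$. For $\ell\ge2$, let $I_\ell=\{t:2^{\ell-1}<t\le2^\ell\}$, and define $\Delta(\ell)\le1/4$ by
$$K\,2^{\ell-1}\Delta(\ell)^{2q}=\tfrac12\log\ell.$$
For each $t\in I_\ell$, independently draw a pair $P_t^\pm$ from Lemma 2.4 with separation $\Delta(\ell)$. Independently declare each block $I_\ell$ *active* with probability $1/\ell$.

In active blocks, assign distributions to the populations as in the proof of Theorem 3.1. In the other blocks, give $\pi_0,\pi_1,\pi_2$ the common distribution $(P_t^++P_t^-)/2$. At stages 1 and 2, give them any fixed common distribution.

Almost surely, infinitely many blocks are active. If $I_\ell$ is active and $n=2^\ell$, then
$$\sum_{t\le n}\delta_t^q\ge2^{\ell-1}\Delta(\ell)^q=\big[n\log\ell/(4K)\big]^{1/2}.$$
Since $\log\ell\sim\log\log n$, both random states lie in $\Omega_{a_0}$ almost surely, with $a_0=(4K)^{-1/2}$.

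Under either correct match, the observations in $I_\ell$ have a distribution of the form
$$(1-1/\ell)\,L^{|I_\ell|}+(1/\ell)\,L_\sigma^{|I_\ell|}.$$
Its $\chi^2$ divergence from $L^{|I_\ell|}$ is
$$\ell^{-2}\Big[\big(1+\chi^2(L_\sigma,L)\big)^{|I_\ell|}-1\Big]\le\ell^{-3/2}.$$
The blocks are independent. By (2.2), the affinity of the two mixtures on any finite number of stages is at least $\prod_{\ell\ge2}(1-2\ell^{-3/2})>0$. Lemma 2.5 shows that $\Omega_{a_0}$ is not classifiable, and neither is any larger set. □

## 3.4 Small Batches and Other Distances.

**Lemma 3.1.** Let $k=2$ and $\Delta_t=1/4$ for all $t$. If $\delta$ has hidden pairs of order $3m$, then for every rule which stops almost surely on $\Omega(\Delta)$, the supremum of the error probability is at least $1/2$.

**Proof:** Let $0<\eta<1$. Independently for each $t$, let $(F_{1t},F_{2t})$ satisfy (2.1) with tolerance $\eta2^{-t}$. The distributions of stage $t$ under the two correct matches differ in norm by at most $2\eta2^{-t}$, so their affinity is at least $1-\eta2^{-t}$. Apply Lemma 2.5 with $\rho=1-\eta$, and let $\eta\to0$. □

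**Theorem 3.3.** Let $k=2$.

a) In any exact case, if $3m<q$, then $\Omega(\Delta)$ is not classifiable for any profile.

b) Let $\delta=D_{\mathcal C}$, where $\mathcal C$ is a countable class of measurable sets. If $\mathcal C$ has finite VC dimension, there are $m$ and $q$ for which $\sum\Delta_t^{2q}=\infty$ implies b), c) and d) of Theorem 3.1. If $\mathcal C$ has infinite VC dimension, then $\Omega(\Delta)$ is not classifiable for any profile or any batch size.

**Proof:** Every $\Omega(\Delta)$ contains the set of states for the constant profile $1/4$. The negative assertions therefore follow from Lemma 3.1 together with Lemmas 2.1–2.3. The positive assertion follows from Lemma 1.3 and Theorem 1.1, as in the proof of Theorem 3.1. □

For half-spaces, the batch size needed thus grows linearly with the dimension: $d+2$ observations per population suffice, and $(d+1)/3$ or fewer do not.

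## 3.5 Discussion.

The pairs of Lemma 2.1 show why the methods mentioned in the Introduction do not yield Theorem 3.1. Draw such a pair independently at every stage, so that the separation is always 1. The pair is exchangeable, because $\gamma$ is symmetric. For any bounded function $f$ chosen from past data, the difference $f(X)-f(Y)$ between observations from $C^+$ and $C^-$ therefore has conditional mean zero. A test which bets on these differences has average power no greater than its level.

Similarly, for any fixed kernel bounded by 1, (2.1) shows that the mean squared kernel distance between $C^+$ and $C^-$ is at most $4\eta$. Here $\eta$ may decrease as fast as we please from stage to stage. The scores of Section 1.3 avoid both obstacles by choosing their sets from the current batch.

The necessity in Theorem 3.1 concerns the whole set $\Omega(\Delta)$. A smaller set of states, such as one with unchanging distributions, may be classifiable with less separation. We have also assumed that the boundaries between batches are known.

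Three questions are not settled here. For the Kolmogorov distance with $d\ge3$, we have only the necessary exponent $8$ and the sufficient exponent $2d+4$. We have not determined what happens for batch sizes $q/3\le m<q$. Finally, the constants in (3.1) and in Theorem 3.2 are not matched.
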